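# A SHORT PROOF OF HÖLDER STABILITY FOR VECTOR QUASIEQUILIBRIUM PROBLEMS VIA IMPROVEMENT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Wei, Zuo and Chen on uniqueness and Hölder continuity of the solution to a parametric weak vector quasiequilibrium problem ordered by an improvement set. The assumptions are solvability near the reference parameter, Hölder continuity of the data, a Hölder-related monotonicity condition and a compatibility condition on the constants. The Hölder conditions are understood as they are used in the original proof, and an example shows that the theorem fails under a narrower reading. A ball inclusion replaces the theory of the Gerstewitz function, and one inequality between two arbitrary solutions gives both uniqueness and the estimate. All exponents and constants are preserved, and the improvement set need not be closed. The same inequality covers the quadratic and set-valued variants.

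## 1. Introduction

Exact and approximate solutions of vector problems can be studied together if the ordering cone $C$ is replaced by an improvement set $D$. These sets were introduced by Chicco et al. [4] and carried over to topological vector spaces by Gutiérrez et al. [6]. Since $D$ may be neither convex nor a cone, it is natural to handle it with the nonlinear scalarization function of Gerstewitz [5], whose Lipschitz properties were established by Tammer and Zălinescu [9].

Hölder continuity of solutions is a basic question in the stability analysis of equilibrium problems. Anh and Khanh [1, 2] studied it in metric spaces under Hölder-related monotonicity assumptions. For vector quasiequilibria, Hu [7] and Peng [8] used linear scalarization, while Chen et al. [3] used the Gerstewitz and oriented distance functions. Wei, Zuo and Chen [10] then formulated the problem with an improvement set. Their main result [10, Theorem 4.3] states that the solution is unique and Hölder continuous, provided that solutions exist, the data are Hölder continuous and suitably monotone, and the constants are compatible.

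The proof in [10] quotes two facts about the Gerstewitz function: the description of its level sets and its global Lipschitz property. It then runs two separate chains of estimates, one for each parameter, and combines them in a third step. The aim of this paper is to simplify both parts.

First, we do not scalarize the problem. The Gerstewitz function occurs only in the monotonicity assumption, and an elementary ball inclusion removes it from there (Lemma 2.3). No level-set theorem, Lipschitz theorem or duality is needed.

Second, we compare two arbitrary solutions once, letting both parameters vary. Uniqueness and the two terms of the Hölder estimate are special cases of the resulting inequality. The quadratic and set-valued results of [10], which need an additional proof and an additional lemma there, follow from the same inequality.

The ingredients have precedents. Testing each of two solutions against the other is classical for strongly monotone variational inequalities. Moving one solution into the constraint set of the other, and passing through an intermediate parameter, are taken from [2, 10]. Monotonicity conditions expressed by the distance to the complement of $-\operatorname{int}C$ go back to Anh and Khanh [1, 2], and an oriented distance variant appears in [3]. Lemma 2.3 is a weak, one-sided form of the Lipschitz estimate in [9]; see also [11, Proposition 4]. Our contribution is the shorter route to the theorem.

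One point of interpretation must be mentioned. In [10], Hölder continuity of the objective mapping in its second variable is stated on the set of feasible points, but it is applied at all points of the associated constraint sets. We state the assumption as it is applied. Remark 1 and Example 1 show that this clarification is necessary.

Section 2 contains the notation and the lemma, and Section 3 describes the problem. Section 4 proves the theorem and its variants, and Section 5 concludes.

## 2. Notation and Preliminaries

Let $Y$ be a real normed space with closed unit ball $B_Y$, and let $C\subset Y$ be a proper closed convex cone with nonempty interior. For an extended real number $a$, put $a^-:=\max\{-a,0\}$. For real $a$ this is the distance from $a$ to $\mathbb R_+$, written $|a,\mathbb R_+|$ in [10].

**Definition 2.1.** [4, 6] An *improvement set* with respect to $C$ is a nonempty set $D\subset Y$ with $0\notin D$ and $D+C=D$.

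We fix such a set $D$ and a point $q\in\operatorname{int}C$, and write
$$
N:=Y\setminus(-\operatorname{int}D),\qquad \rho:=\frac1{\operatorname{dist}(q,\operatorname{bd}C)}\in(0,+\infty).
$$
This $\rho$ is the constant of [10, Theorem 4.3]. The open ball with center $q$ and radius $1/\rho$ is connected and misses $\operatorname{bd}C$, so it lies in $\operatorname{int}C$. Since $C$ is a cone,
$$
\tau q+z\in\operatorname{int}C\qquad\text{whenever }\tau>\rho\|z\|. \tag{1}
$$

**Definition 2.2.** [5] The *Gerstewitz function* associated with $D$ and $q$ is
$$
\varphi(b):=\inf\{\tau\in\mathbb R\mid b\in\tau q-D\},\qquad b\in Y.
$$

**Lemma 2.3.** *For every $b\in Y$, we have $\varphi(b)^-\le\rho\operatorname{dist}(b,N)$.*

*Proof.* It suffices to show that $\varphi(b)\ge-\rho\|b-a\|$ for each $a\in N$. Otherwise $b\in-\tau q-D$ for some $\tau>\rho\|b-a\|$, and (1) gives
$$
-a=(-b-\tau q)+(\tau q+b-a)\in D+\operatorname{int}C .
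$$
The set $D+\operatorname{int}C$ is open and contained in $D$. Thus $a\in-\operatorname{int}D$, a contradiction. $\square$

## 3. Parametric Vector Quasiequilibria via Improvement Sets

Let $X$, $\Lambda$ and $\Omega$ be metric spaces, with all metrics denoted by $d$. Let $K:X\times\Lambda\rightrightarrows X$ have nonempty values, and let $f:X\times X\times\Omega\to Y$. Given $(\lambda,\mu)\in\Lambda\times\Omega$, the problem (PUWVQEP) of [10] asks for a point $x\in K(x,\lambda)$ with $f(x,y,\mu)\notin-\operatorname{int}D$ for all $y\in K(x,\lambda)$. Its feasible set and solution set are
$$
E(\lambda):=\{x\in X\mid x\in K(x,\lambda)\},
$$
$$
S_w(\lambda,\mu):=\{x\in E(\lambda)\mid f(x,y,\mu)\in N,\ \forall y\in K(x,\lambda)\}.
$$
For a mapping $F:X\times X\times\Omega\rightrightarrows Y$ with nonempty values, the corresponding solution set is
$$
\widetilde S_w(\lambda,\mu):=\{x\in E(\lambda)\mid F(x,y,\mu)\subset N,\ \forall y\in K(x,\lambda)\}.
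$$

Fix neighborhoods $U$ and $V$ of the reference parameters $\bar\lambda\in\Lambda$ and $\bar\mu\in\Omega$, and put
$$
E(U):=\bigcup_{\lambda\in U}E(\lambda),\qquad W:=\bigcup_{x\in E(U),\ \lambda\in U}K(x,\lambda).
$$
Then $E(U)\subset W$, with equality when $K$ does not depend on $x$.

## 4. Uniqueness and Hölder Continuity of the Solution

Throughout this section, $\ell_1,\ell_2,m,n\ge0$, $\ \alpha_1,\alpha_2,\beta,\gamma,\delta,h>0$ and $\theta\in\mathbb R$ are constants. The following is [10, Theorem 4.3], with the quantifiers written out and without the assumption that $D$ is closed.

**Theorem 4.1.** *Assume that $S_w(\lambda,\mu)\neq\emptyset$ on $U\times V$, and that the following hold for all $x,y\in E(U)$, $\lambda,\lambda'\in U$ and $\mu,\mu'\in V$:*

(i) *for each $u\in K(y,\lambda')$ there is $v\in K(x,\lambda)$ with*
$$d(u,v)\le\ell_1d^{\alpha_1}(x,y)+\ell_2d^{\alpha_2}(\lambda,\lambda');$$

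(ii) *$\|f(x,u,\mu)-f(x,v,\mu)\|\le n\,d^\delta(u,v)$ for all $u,v\in W$;*

(iii) *$\|f(x,y,\mu)-f(x,y,\mu')\|\le m\,d^\theta(x,y)\,d^\gamma(\mu,\mu')$ if $x\ne y$;*

(iv) *$h\,d^\beta(x,y)\le\varphi(f(x,y,\mu))^-+\varphi(f(y,x,\mu))^-$ if $x\neq y$;*

(v) *$\beta=\alpha_1\delta>\theta$ and $h>2n\rho\ell_1^\delta$.*

*Then (PUWVQEP) has exactly one solution $x(\lambda,\mu)$ for each $(\lambda,\mu)\in U\times V$, and on $U\times V$*
$$
\begin{aligned}
d\big(x(\lambda_1,\mu_1),x(\lambda_2,\mu_2)\big)\le{}&
\left(\frac{2n\rho\ell_2^\delta}{h-2n\rho\ell_1^\delta}\right)^{\frac1\beta}d^{\frac{\alpha_2\delta}{\beta}}(\lambda_1,\lambda_2)\\
&+\left(\frac{m\rho}{h-2n\rho\ell_1^\delta}\right)^{\frac1{\beta-\theta}}d^{\frac\gamma{\beta-\theta}}(\mu_1,\mu_2).
\end{aligned}\tag{2}
$$

*Proof.* Take $(\lambda,\mu),(\lambda',\mu')\in U\times V$ and distinct points $x\in S_w(\lambda,\mu)$, $y\in S_w(\lambda',\mu')$. Put
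$$
r:=d(x,y),\quad s:=d(\lambda,\lambda'),\quad t:=d(\mu,\mu'),\quad
\varepsilon:=n\ell_1^\delta r^{\alpha_1\delta}+n\ell_2^\delta s^{\alpha_2\delta}.
$$
Since $y\in K(y,\lambda')$, condition (i) gives $u\in K(y,\lambda)$ with $d(y,u)\le\ell_2s^{\alpha_2}$, and then $v\in K(x,\lambda)$ with $d(u,v)\le\ell_1r^{\alpha_1}$. As $x$ is a solution, $f(x,v,\mu)\in N$. Applying (ii) to the pairs $(y,u)$ and $(u,v)$, we get
$$
\operatorname{dist}(f(x,y,\mu),N)\le\varepsilon .
$$
By symmetry, $\operatorname{dist}(f(y,x,\mu'),N)\le\varepsilon$, so (iii) gives $\operatorname{dist}(f(y,x,\mu),N)\le\varepsilon+mr^\theta t^\gamma$. Now (iv) and Lemma 2.3 yield
$$
hr^\beta\le\rho\,(2\varepsilon+mr^\theta t^\gamma). \tag{3}
$$
Since $\beta=\alpha_1\delta$, this reads
$$
(h-2n\rho\ell_1^\delta)\,r^\beta\le2n\rho\ell_2^\delta\,s^{\alpha_2\delta}+m\rho\,r^\theta t^\gamma. \tag{4}
$$

The left side of (4) is positive by (v). Hence $s=t=0$ is impossible, which proves uniqueness. With $t=0$, (4) bounds $d(x(\lambda_1,\mu_2),x(\lambda_2,\mu_2))$ by the first term of (2). With $s=0$, after division by $r^\theta$, it bounds $d(x(\lambda_1,\mu_1),x(\lambda_1,\mu_2))$ by the second term. Both bounds are trivial when the two solutions coincide. The triangle inequality gives (2). $\square$

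**Remark 1.** Conditions (i) and (ii) are stated in the form used in [10]. The proof there applies (i) to two arbitrary solutions. It applies (ii) to the auxiliary points $x_1,x_2,x_1',x_2',x_1'',x_2''$, which belong to $W$ but need not belong to $E(U)$, although the wording of (ii) in [10] mentions only $E(U)$. The next example shows that the theorem is false if (ii) is required only on $E(U)$. It is also false if (i) or (ii) is required only near each point of $E(U)$.

**Example 1.** Let $X=Y=\mathbb R$, $C=\mathbb R_+$, $D=[1,+\infty)$ and $q=1$. Then $\rho=1$, $\varphi(b)=b+1$ and $N=[-1,+\infty)$. Take the parameter-free data
$$
K(x)=\Big\{\frac x4,\frac{x+3}4\Big\},\qquad
f(x,y)=\begin{cases}-2,&|x-y|>7/8,\\-1,&|x-y|\le7/8.\end{cases}
$$
Here $E(U)=\{0,1\}$. Conditions (i), (iii), (iv) and (v) hold with
$$
\ell_1=\tfrac14,\qquad h=2,\qquad \theta=0,\qquad \ell_2=m=n=\alpha_1=\alpha_2=\beta=\gamma=\delta=1.
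$$
For $x\in E(U)$, the inequality in (ii) holds for all $u,v\in E(U)$, and $f(x,\cdot)$ is constant near each point of $E(U)$. Yet both $0$ and $1$ are solutions, because $K(0)=\{0,3/4\}$ and $K(1)=\{1/4,1\}$.

Now keep $f$ and the constants, but let $K(x)=\{0\}$ for $x<1/2$ and $K(x)=\{1\}$ otherwise. Then $W=E(U)=\{0,1\}$, conditions (ii)–(v) hold, and $K$ is constant near each point of $E(U)$. Again both $0$ and $1$ are solutions.

Inequality (3) was obtained without (v) and without solvability at any other parameter. It therefore also settles the quadratic case.

**Proposition 1.** *Assume (i)–(iv) of Theorem 4.1 with $\alpha_1=\alpha_2=\delta=\gamma=1$, $\theta=0$ and $\beta=2$. If $(\lambda_i,\mu_i)\in U\times V$ and $x_i\in S_w(\lambda_i,\mu_i)$ for $i=1,2$, then*
$$
d(x_1,x_2)\le\frac{2n\rho\ell_1}{h}+\left(\frac{2n\rho\ell_2\,d(\lambda_1,\lambda_2)+m\rho\,d(\mu_1,\mu_2)}{h}\right)^{1/2}.
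$$

*Proof.* Let $r:=d(x_1,x_2)>0$, and write the right side as $A+\sqrt B$ with $A:=2n\rho\ell_1/h$. Inequality (3) says that $r(r-A)\le B$, which fails if $r>A+\sqrt B$. $\square$

This implies [10, Proposition 3], where the constant term is $4n\rho\ell_1/h$.

We finish with the set-valued problem. Put $\psi(x,y,\mu):=\inf_{b\in F(x,y,\mu)}\varphi(b)$.

**Theorem 4.2.** *Theorem 4.1 and Proposition 1 remain true with $\widetilde S_w$ in place of $S_w$ if (ii)–(iv) are replaced by:*

(ii′) *$F(x,u,\mu)\subset F(x,v,\mu)+n\,d^\delta(u,v)B_Y$ for all $u,v\in W$;*

(iii′) *$F(x,y,\mu)\subset F(x,y,\mu')+m\,d^\theta(x,y)\,d^\gamma(\mu,\mu')B_Y$ if $x\ne y$;*

(iv′) *$h\,d^\beta(x,y)\le\psi(x,y,\mu)^-+\psi(y,x,\mu)^-$ if $x\ne y$.*

*Proof.* Take distinct $x\in\widetilde S_w(\lambda,\mu)$ and $y\in\widetilde S_w(\lambda',\mu')$, and define $r,s,t,\varepsilon,u,v$ as in the proof of Theorem 4.1. Since $F(x,v,\mu)\subset N$, condition (ii′) gives $F(x,y,\mu)\subset N+\varepsilon B_Y$. By symmetry and (iii′),
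$$
F(y,x,\mu)\subset N+(\varepsilon+mr^\theta t^\gamma)B_Y .
$$
Applying Lemma 2.3 to every point of $F(x,y,\mu)$ and of $F(y,x,\mu)$, we obtain
$$
\psi(x,y,\mu)^-\le\rho\varepsilon,\qquad \psi(y,x,\mu)^-\le\rho(\varepsilon+mr^\theta t^\gamma).
$$
Hence (iv′) gives (3), from which both conclusions were derived. $\square$

For $\theta=0$ this contains [10, Theorem 4.5 and Proposition 4], with their Hölder assumptions read as in Remark 1.

## 5. Conclusions

Under the assumptions of Theorem 4.1, uniqueness and Hölder continuity of the solution to (PUWVQEP) follow from the single inequality (3). Its proof uses only the ball inclusion (1), the relation $D+C\subset D$ and the triangle inequality. The argument retains the estimate of [10], does not require $D$ to be closed, applies to set-valued mappings, and halves the constant term in the quadratic case.
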